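# Robust Distributed Learning: A Short Proof of the Error Bound and Breakdown Point under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Allouah, Guerraoui, Gupta, Pinot and Rizk (2023) established two limits on distributed learning with adversarial machines under $(G,B)$-gradient dissimilarity. The adversarial fraction must stay below $\frac{1}{2+B^2}$, and below this threshold an explicit error is unavoidable. Their proof takes several pages and treats the two limits separately. We derive both from one construction, whose validity follows from one application of Jensen's inequality. The proof needs no auxiliary lemma, covers randomized algorithms, and improves the error bound by a factor of four. In a separate argument, we show that the improved constant is optimal.

## 1 Introduction

In distributed learning, a server trains a model with the help of several *workers*, each holding its own data. Some workers may be *Byzantine* [6], meaning that they can deviate arbitrarily from the protocol. When data is heterogeneous, honest workers disagree with one another, and a Byzantine worker can pass for an honest worker with unusual data. This limits the accuracy of every algorithm.

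Allouah et al. [1, Theorem 1] quantified this limit under $(G,B)$-gradient dissimilarity, a heterogeneity model broad enough to include least-squares regression. The purpose of this paper is to give a short proof of their theorem. We recall the setting before describing our contributions.

### 1.1 Robust learning with heterogeneous workers

There are $n$ workers, of which $f$ are Byzantine, with $0<f<n/2$. The set $\mathcal H$ of the $n-f$ honest workers is hidden from the server. Each $i\in\mathcal H$ has a differentiable local loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, where $d\ge1$. The server wants to minimize the *global honest loss*

$$
\mathcal L_{\mathcal H}:=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i .
$$

**Modeling heterogeneity.** We use the following condition from [5], in the form adopted in [1]. All norms are Euclidean.

**Assumption 1** ($(G,B)$-gradient dissimilarity). For every $\theta\in\mathbb R^d$,

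$$
\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .
$$

### 1.2 Our contributions

**Breakdown point and lower bound.** We prove in a single argument that a finite error guarantee $\varepsilon$ requires

$$
\frac fn<\frac1{2+B^2}
\qquad\text{and}\qquad
\varepsilon\ge\frac1{2\mu}\cdot\frac{f}{n-(2+B^2)f}\cdot G^2
$$

on $L$-smooth, $\mu$-strongly convex global losses. The theorem of [1] has $\frac1{8\mu}$ in place of $\frac1{2\mu}$. It also assumes $G>0$ and $\mu<L$, which we do not need.

**Exact tightness.** As a complement, we show that gradient descent with the coordinate-wise trimmed mean matches both limits, constants included. The lower bound does not depend on this part.

**Proof techniques.** As in [1, 4], we build two scenarios that the server cannot tell apart. We choose the two *global* losses first, together with the loss of the workers who are honest in both scenarios. The remaining local losses are then determined by averaging. Written this way, the gradient dissimilarity is a multiple of the squared norm of a convex combination of two vectors. Jensen's inequality splits it into the two terms of Assumption 1.

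### 1.3 Paper outline

Section 2 gives the definitions, and Section 3 reviews earlier proofs. Section 4 contains the main theorem and its complete proof. Section 5 states the matching upper bound, whose proof is deferred to Appendices A and B.

## 2 Formal definitions

**Standard assumptions.** A differentiable function $\mathcal L$ is *$L$-smooth* if $\nabla\mathcal L$ is $L$-Lipschitz, and *$\mu$-strongly convex* if $\mathcal L-\frac\mu2\|\cdot\|^2$ is convex. Fix $0<\mu\le L$ and $G,B\ge0$. An honest set with its local losses is an *admissible instance* if Assumption 1 holds and $\mathcal L_{\mathcal H}$ is $L$-smooth and $\mu$-strongly convex.

**Definition 1** ($(f,\varepsilon)$-resilience). Let $0\le\varepsilon<\infty$. An algorithm is *$(f,\varepsilon)$-resilient* if, on every admissible instance and for every behavior of the Byzantine workers, its output $\hat\theta$ satisfies

$$
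\mathbb E\big[\mathcal L_{\mathcal H}(\hat\theta)\big]-\min\mathcal L_{\mathcal H}\le\varepsilon .
$$

For deterministic algorithms, this is the notion used in [1, Theorem 1]. The algorithm may know $n,f,\mu,L,G,B$, and its computation and communication are unrestricted.

Throughout, we write $\kappa:=\frac{f}{n-2f}$. The condition $\frac fn<\frac1{2+B^2}$ is equivalent to $\kappa B^2<1$. When it holds, we set

$$
\varepsilon_*:=\frac{\kappa G^2}{2\mu(1-\kappa B^2)}=\frac1{2\mu}\cdot\frac{f}{n-(2+B^2)f}\cdot G^2 .
$$

## 3 Previous approaches to the lower bound

For $B=0$, Karimireddy, He and Jaggi [4, Theorem III] obtain a bound of the right order from quadratics with a common curvature. The differences between local gradients are then constant, so the dissimilarity is easy to check. Such instances cannot capture the effect of $B$.

Allouah et al. [1, Appendix B] therefore use local quadratics with two different curvatures and a shift. One lemma computes the unavoidable error in terms of these three parameters. Another expands Assumption 1 as a quadratic polynomial in $\theta$ and reduces it to two sign conditions and a discriminant inequality. These conditions are then verified twice, with one choice of parameters for the breakdown point and another for the error bound.

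We know of no other proof of the full theorem. Gaucher, Dieuleveut and Hendrikx [3] quote it with the original constant. Ruan, Wang and Liu [8, Theorem 4.1] prove a bound of a similar form, but for robust gradient descent (with or without momentum) run with a specially constructed aggregation rule. It does not apply to arbitrary algorithms.

## 4 Fundamental limits from a single construction

**Theorem 1.** *Let $0<f<n/2$, $0<\mu\le L$ and $G,B\ge0$. If an $(f,\varepsilon)$-resilient algorithm exists, then*

$$
\frac fn<\frac1{2+B^2}
\qquad\text{and}\qquad
\varepsilon\ge\frac1{2\mu}\cdot\frac{f}{n-(2+B^2)f}\cdot G^2 .
$$

*Proof.* Let $\rho:=\min\{1,\kappa B^2\}$, and take any $z\in\mathbb R^d$ such that

$$
(1-\rho)\,\mu^2\|z\|^2\le\kappa G^2. \tag{1}
$$

Define

$$
Q_\pm(\theta):=\frac\mu2\|\theta\pm z\|^2,
\qquad
Q_0(\theta):=(1-\rho)\frac\mu2\|\theta\|^2 .
$$

Split the workers into groups $I_0,I_+,I_-$ of sizes $n-2f,\ f,\ f$. Give the workers in $I_0$ the loss $Q_0$, and those in $I_\pm$ the loss $Q_\pm+\frac1\kappa(Q_\pm-Q_0)$.

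*Both honest sets $I_0\cup I_\pm$ give admissible instances.* By the symmetry $z\mapsto-z$, it suffices to treat $\mathcal H=I_0\cup I_+$. Put $D:=Q_+-Q_0$. The difference $\mathcal L_i-Q_+$ equals $-D$ for $n-2f$ honest workers, and $D/\kappa$ for the other $f=\kappa(n-2f)$. These differences sum to zero. Hence $\mathcal L_{\mathcal H}=Q_+$, which is $L$-smooth and $\mu$-strongly convex, and

$$
\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i-\nabla\mathcal L_{\mathcal H}\|^2
=\frac{1+\kappa\cdot\kappa^{-2}}{1+\kappa}\,\|\nabla D\|^2
=\frac1\kappa\|\nabla D\|^2 .
$$

Now $\nabla D(\theta)=\rho\mu\theta+\mu z=\rho\,\nabla Q_+(\theta)+(1-\rho)\,\mu z$ is a convex combination. By Jensen's inequality, (1) and $\rho\le\kappa B^2$,

$$
\|\nabla D\|^2\le(1-\rho)\mu^2\|z\|^2+\rho\|\nabla Q_+\|^2\le\kappa\big(G^2+B^2\|\nabla Q_+\|^2\big). \tag{2}
$$

So Assumption 1 holds.

*No output suits both instances.* Let all $n$ workers follow the protocol with their assigned losses. This is a valid execution whether the Byzantine group is $I_-$ or $I_+$. Since $\min Q_\pm=0$, adding the two resilience guarantees gives

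$$
2\varepsilon\ge\mathbb E\big[Q_+(\hat\theta)+Q_-(\hat\theta)\big]=\mu\,\mathbb E\|\hat\theta\|^2+\mu\|z\|^2\ge\mu\|z\|^2. \tag{3}
$$

If $\rho=1$, every $z$ satisfies (1), and (3) contradicts $\varepsilon<\infty$. Therefore $\rho=\kappa B^2<1$, which is the first claim. Choosing $z$ with equality in (1) turns (3) into $\varepsilon\ge\varepsilon_*$, which is the second. $\square$

**Extension to non-convex problems.** Suppose that the goal is $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\varepsilon$. Since $\|\nabla Q_\pm\|^2=2\mu Q_\pm$, the same instances give the same breakdown point and the bound $\varepsilon\ge\frac{f}{n-(2+B^2)f}G^2$. This is again four times the bound in [1].

**Regularity of the local losses.** Our local losses are convex quadratics, with curvatures $\mu(1-\rho)$ and $\mu(1+\rho/\kappa)$. For $G>0$, the theorem remains true if each local loss must be strongly convex, as in the instances of [1]. Only the case $\kappa B^2\ge1$ needs a comment. There, the derivation of (3) is valid for every $\rho\in[0,1)$ and gives $\varepsilon\ge\frac{\kappa G^2}{2\mu(1-\rho)}$, which diverges as $\rho\to1$.

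**Comparison with prior work.** The three groups of workers and the use of unequal curvatures come from [1]. In fact, when $\kappa B^2<1$ and (1) is an equality, each of our scenarios agrees, up to additive constants, with the first scenario used there for the error bound. Three things are different.

- Starting from the global losses removes the computation of minimizers, and inequality (2) replaces the whole discriminant analysis.
- The breakdown point is the case $\rho=1$ of the same construction, so it needs no second verification.
- Our second scenario is the mirror image of the first, whereas in [1] it is centered at the origin. This doubles the distance between the minimizers and accounts for the factor of four.

The proof is also related to [3], which treats robust aggregation as a gradient oracle with absolute and relative error. In that language, (2) says that $\nabla Q_0$ is a valid inexact gradient for both $Q_+$ and $Q_-$. A remark in the arXiv source of [3] interprets the known error bound as the level below which such an oracle may return zero.

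## 5 Matching upper bound

We now show that neither inequality in Theorem 1 can be improved. The *coordinate-wise trimmed mean* [10], denoted $\mathrm{TM}$, discards the $f$ smallest and $f$ largest values in each coordinate and averages the rest.

**Proposition 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$, let $S\subseteq\{1,\dots,n\}$ have size $n-f$, and let $\bar x_S$ be the mean of $(x_i)_{i\in S}$. Then*

$$
\|\mathrm{TM}(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{n-f}\sum_{i\in S}\|x_i-\bar x_S\|^2 .
$$

Consider robust distributed gradient descent, $\theta_{t+1}=\theta_t-\frac1LR_t$, where $R_t$ is the trimmed mean of the $n$ gradients reported at $\theta_t$. Write $\Delta_t:=\mathcal L_{\mathcal H}(\theta_t)-\min\mathcal L_{\mathcal H}$.

**Theorem 2.** *Suppose that $\frac fn<\frac1{2+B^2}$. On every admissible instance, for every Byzantine behavior and every $T\ge1$,*

$$
\Delta_T\le\varepsilon_*+\Big(1-\frac\mu L(1-\kappa B^2)\Big)^T\Delta_0 .
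$$

*Moreover, an $(f,\varepsilon)$-resilient algorithm exists for every $\varepsilon>\varepsilon_*$.*

**Comparison with prior work.** The descent analysis behind Theorem 2 is that of [1, Theorem 2]. The added ingredient is the constant in Proposition 1. Allouah et al. [2] proved that inequality with $6\kappa(1+\kappa)$ in place of $\kappa$, and showed that no aggregation rule can do better than $\kappa$. The authors of [1] noted that a rule attaining $\kappa$ would reach their breakdown point, but did not know of one. More recently, [3] obtained the coefficient $\frac{2f}{n-3f}$ for a Huber estimator.

## 6 Conclusion and future work

The breakdown point and the error bound under $(G,B)$-gradient dissimilarity both follow from two mirrored quadratics and the convexity of the squared norm. The resulting bound $\varepsilon_*$ is exactly the infimum of the achievable errors. Our argument does not count communication rounds, so it does not address the question, raised in [1], of whether the factor $1-\kappa B^2$ in the convergence rate is necessary.

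## Appendix A: Proof of Proposition 1

Both sides are sums over coordinates, so, as in [2], it suffices to treat $d=1$. After a translation, we may assume that $\bar x_S=0$. Put $\sigma^2:=\frac1{n-f}\sum_{i\in S}x_i^2$.

We first prove a classical bound on the mean of a subsample (see [7, 9]). Suppose that $n-2f$ of the values indexed by $S$ have mean $u$. The other $f$ then have mean $-u/\kappa$. Jensen's inequality in each of the two parts gives

$$
\sigma^2\ge\frac{(n-2f)u^2+fu^2/\kappa^2}{n-f}=\frac{u^2}\kappa. \tag{4}
$$

Next, let $x_{(1)}\le\dots\le x_{(n)}$ be all the values in sorted order, and let $y_1\le\dots\le y_{n-f}$ be those indexed by $S$. The second list is obtained from the first by deleting $f$ entries. This gives the standard interlacing $x_{(j)}\le y_j\le x_{(j+f)}$ for $1\le j\le n-f$, and hence

$$
y_j\le x_{(j+f)}\le y_{j+f}\qquad(1\le j\le n-2f).
$$

Averaging over $j$ places the trimmed mean between the means of two subsamples of $S$ of size $n-2f$. By (4), both means lie in $[-\sqrt\kappa\,\sigma,\sqrt\kappa\,\sigma]$, and so does the trimmed mean. $\square$

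## Appendix B: Proof of Theorem 2

Let $\rho:=\kappa B^2<1$ and $g_t:=\nabla\mathcal L_{\mathcal H}(\theta_t)$. Proposition 1 with $S=\mathcal H$ and Assumption 1 give

$$
\|R_t-g_t\|^2\le\kappa G^2+\rho\|g_t\|^2. \tag{5}
$$

By $L$-smoothness and (5),

$$
\Delta_{t+1}-\Delta_t
\le-\frac1L\langle g_t,R_t\rangle+\frac1{2L}\|R_t\|^2
=\frac{\|R_t-g_t\|^2-\|g_t\|^2}{2L}
\le\frac{\kappa G^2-(1-\rho)\|g_t\|^2}{2L}.
$$

Strong convexity gives $\|g_t\|^2\ge2\mu\Delta_t$, and by definition $\kappa G^2=2\mu(1-\rho)\varepsilon_*$. With $q:=1-\frac\mu L(1-\rho)\in[0,1)$, we obtain

$$
\Delta_{t+1}-\varepsilon_*\le q\,(\Delta_t-\varepsilon_*).
$$

Iterating yields $\Delta_T\le\varepsilon_*+q^T\Delta_0$, which is the first claim.

For the second claim, the server must choose $T$ without knowing $\Delta_0$. By (5), $\|g_0\|\le\|R_0\|+\sqrt\kappa\,G+\sqrt\rho\,\|g_0\|$. Therefore

$$
\Delta_0\le\frac{\|g_0\|^2}{2\mu}\le M:=\frac1{2\mu}\left(\frac{\|R_0\|+\sqrt\kappa\,G}{1-\sqrt\rho}\right)^2 .
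$$

The server computes $M$ after the first round, picks $T\ge1$ with $q^TM\le\varepsilon-\varepsilon_*$, and outputs $\theta_T$. Then $\Delta_T\le\varepsilon$ on every admissible instance. $\square$
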